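\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf A comparison principle for null controls, and controllability of one-dimensional degenerate parabolic equations with rough moving boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a comparison principle for null controls of one-dimensional linear uniformly parabolic equations with smooth coefficients. A Dirichlet control acts at a fixed endpoint, and the state vanishes at a moving endpoint, which need only be bounded and lower semicontinuous in time. If a control $F$ drives a nonnegative state to rest, then in every smaller domain every state of smaller modulus is driven to rest by a control $f$ with $|f|\le|F|$. The cost of null controllability is therefore monotone in the domain. We deduce that $y_t-(x^\alpha y_x)_x=1_\omega v$, $0\le\alpha<2$, is null controllable for every such boundary lying to the right of $\omega$, with a bound on the cost that depends on the boundary only through its supremum. We also obtain null controllability, in all sufficiently short times, of the associated Stefan problem in integrated form, with an arbitrary prescribed continuous forcing of the front. Here the initial state may be arbitrarily large in $L^2$, provided that near the front it is bounded and has infimum greater than $-1$. The proofs rest on the maximum principle for determinants of solutions.
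\end{abstract}

\noindent{\bf Key Words.} Null controllability, comparison principle, non-cylindrical domain, total positivity, degenerate parabolic equation, free-boundary problem

\section{Introduction and main results}

Diffusion coefficients that vanish at the boundary occur in population genetics, boundary layer theory and climate models. On a fixed interval, the controllability of the model operator $\partial_t-\partial_x(x^\alpha\partial_x)$ is well understood. Cannarsa, Martinez and Vancostenoble \cite{CMV} proved null controllability from any subinterval when $0\le\alpha<2$, and this property fails in general when $\alpha\ge2$.

In melting and growth processes the interval itself changes with time. Null controllability in moving domains was studied by de Menezes, L\'imaco and Medeiros \cite{MLM} for heat equations, and by Liu \cite{Liu} and Gamboa et al.\ \cite{GLY,GRY} for degenerate equations. One either straightens the boundary $x=L(t)$, which creates a drift proportional to $L'$, or proves a Carleman estimate whose large parameter absorbs a boundary term containing $L'$. In all the results we know of, the speed of the boundary is bounded, and the estimate of the control depends on that bound.

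This dependence matters most for free boundaries, where the speed is an unknown. Local controllability results for Stefan problems are due to Fern\'andez-Cara, L\'imaco and de Menezes \cite{FLM}, B\'arcena-Petisco, Fern\'andez-Cara and Souza \cite{BFS}, and Colle, Loh\'eac and Takahashi \cite{CLT}. Our starting point is the paper of Liu \cite{Liu}, who proved local null controllability in the degenerate case. In the fixed point scheme of \cite{FLM,Liu}, the control is estimated in terms of the speed and the speed in terms of the control. As pointed out in \cite[Remark 1.4]{Liu}, it is not clear how to close this loop for large data.

We show that neither dependence is necessary. The motion of the boundary never makes control more expensive than in the enclosing cylinder, and the control can be chosen so that it does not increase the heat flux through the moving boundary.

Let $T>0$ and $x_0\ge0$. All functions are real-valued. Let $p,q,r\in C^\infty([x_0,\infty)\times[0,T])$ with $p>0$, and set
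$$
\mathcal Ay=(py_x)_x+qy_x+ry,\qquad \mathcal Py=y_t-\mathcal Ay .
$$

\begin{definition}
An admissible boundary is a bounded lower semicontinuous function $L:[0,T]\to(x_0,\infty)$. It is called smooth if it is of class $C^\infty$. We write $S_L=\{(x,t):x_0<x<L(t),\ 0<t\le T\}$.
\end{definition}

We first consider the boundary control system
\begin{equation}\label{bc}
\left\{\begin{array}{ll}
\mathcal Py=0,&(x,t)\in S_L,\\[1mm]
y(x_0,t)=f(t),\quad y(L(t),t)=0,&t\in(0,T),\\[1mm]
y(x,0)=y_0(x),&x\in(x_0,L(0)),
\end{array}\right.
\end{equation}
with $y_0\in L^1(x_0,L(0))$ and $f\in L^1(0,T)$. When $L$ is not smooth, the solution is the limit of the solutions in smooth domains exhausting $S_L$, as is customary in potential theory (see Section \ref{s21}). When $L$ is smooth, the outgoing flux is denoted by
$$
\Phi[y](t)=-p(L(t),t)\,y_x(L(t),t).
$$

\begin{definition}
We say that $f$ is a null control of $y_0$ in $S_L$ if the solution of \eqref{bc} satisfies $y(x,T)=0$ for $x\in(x_0,L(T))$. The cost $\mathcal C(L)\in[0,\infty]$ is the infimum of the constants $C$ such that each $y_0\in L^2(x_0,L(0))$ has a null control with $\|f\|_{L^2(0,T)}\le C\|y_0\|_{L^2}$.
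\end{definition}

Our main result is the following.

\begin{theorem}[Comparison principle]\label{t1}
Let $L\le M$ be admissible boundaries. Let $Y_0\in L^1(x_0,M(0))$ be nonnegative, and let $F\in L^1(0,T)$ be a null control of $Y_0$ in $S_M$. Let $y_0\in L^1(x_0,L(0))$.

$(i)$ If $0\le y_0\le Y_0$, there is a measurable $\theta:(0,T)\to[0,1]$ such that $\theta F$ is a null control of $y_0$ in $S_L$. If $L$ is smooth, $\theta$ can be chosen so that the controlled solution $y$ also satisfies
\begin{equation}\label{flux}
0\le\Phi[y]\le\Phi[w]\quad\text{on }(0,T),
\end{equation}
where $w$ is the solution of \eqref{bc} with initial state $y_0$ and $f=0$.

$(ii)$ If $|y_0|\le Y_0$, then $y_0$ has a null control $f$ in $S_L$ with $|f|\le|F|$ almost everywhere.
\end{theorem}

\begin{corollary}\label{c1}
If $L\le M$ are admissible, then $\mathcal C(L)\le\mathcal C(M)$. In particular, every admissible $L$ satisfies
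$$
\mathcal C(\min L)\le\mathcal C(L)\le\mathcal C(\sup L)<\infty .
$$
\end{corollary}

No constant is lost in Theorem \ref{t1}, so it can be combined with separation of variables.

\begin{corollary}\label{c2}
Let $d\ge2$, $x_0>0$, and let $L$ be admissible. Consider the heat equation in $\{X\in\mathbb R^d:x_0<|X|<L(t)\}$, with an $L^2$ Dirichlet control on the inner sphere and zero values on the outer one. Every $L^2$ initial state, radial or not, can be driven to rest at time $T$, and the cost is at most that of the fixed shell $\{x_0<|X|<\sup L\}$.
\end{corollary}

We turn to the degenerate equation. Let $0\le\alpha<2$, $0<a<b<B$ and $\omega=(a,b)$. With $Q_L=\{(x,t):0<x<L(t),\ 0<t<T\}$, consider
\begin{equation}\label{deg}
\left\{\begin{array}{ll}
y_t-(x^\alpha y_x)_x=1_\omega v,&(x,t)\in Q_L,\\[1mm]
y(0,t)=0\ \text{ if }\alpha<1,\qquad (x^\alpha y_x)(0^+,t)=0\ \text{ if }\alpha\ge1,&t\in(0,T),\\[1mm]
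y(L(t),t)=0,&t\in(0,T),\\[1mm]
y(x,0)=y_0(x),&x\in(0,L(0)).
\end{array}\right.
\end{equation}
Here $\Phi[y](t)=-L(t)^\alpha y_x(L(t),t)$. By \cite{CMV} and a rescaling, there is a finite constant $\mathcal K(T)$ such that, when $L\equiv B$, each $y_0\in L^2(0,B)$ is driven to rest at time $T$ by a control supported in $(a,\frac{a+b}2)$ with $\|v\|_{L^2}\le\mathcal K(T)\|y_0\|_{L^2}$.

\begin{theorem}\label{t2}
Let $0\le\alpha<2$. There is a constant $C=C(\alpha,a,b,B)$ with the following property. For every $T>0$, every lower semicontinuous $L:[0,T]\to(b,B]$ and every $y_0\in L^2(0,L(0))$, there is a control $v$ such that the solution of \eqref{deg} satisfies $y(\cdot,T)=0$ and
\begin{equation}\label{cost}
\|v\|_{L^2(\omega\times(0,T))}\le C\big(1+\mathcal K(T)\big)\|y_0\|_{L^2(0,L(0))}.
\end{equation}
If $L$ is smooth, one can require in addition that
\begin{equation}\label{flux2}
-\Phi[w_-]\le\Phi[y]\le\Phi[w_+]\quad\text{on }(0,T),
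\end{equation}
where $w_\pm$ solves \eqref{deg} with $v=0$ and initial state $y_0^\pm=\max\{\pm y_0,0\}$.
\end{theorem}

Finally, we couple \eqref{deg} with the forced Stefan condition
$$
dL=-L^\alpha y_x(L,t)\,dt+dW,\qquad L(0)=L_0,
$$
where $W$ is a given continuous function. The flux through a rough boundary need not exist pointwise, so we express it by the balance of heat. Choose a smooth $\zeta$ with $\zeta=0$ on $[0,b]$ and $\zeta=1$ on a neighbourhood of $[\min L,\infty)$, and put
\begin{equation}\label{mass}
m_y(t)=\int\zeta\,\big(y(x,0)-y(x,t)\big)\,dx+\int_0^t\!\!\int(x^\alpha\zeta')'\,y\,dx\,ds ,
\end{equation}
with $y$ extended by zero. If $L$ is smooth, then $m_y(t)=\int_0^t\Phi[y]\,ds$. By approximation, $m_y$ never depends on the choice of $\zeta$. The free-boundary condition is understood as
\begin{equation}\label{stefan}
L(t)=L_0+W(t)+m_y(t),\qquad t\in[0,T].
\end{equation}

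\begin{theorem}\label{t3}
Let $0\le\alpha<2$, $L_0>b$, and let $W\in C([0,\infty))$ with $W(0)=0$. Let $y_0\in L^2(0,L_0)$ satisfy
\begin{equation}\label{hyp}
-1<\operatorname*{ess\,inf}_{I}y_0\le\operatorname*{ess\,sup}_{I}y_0<\infty
\end{equation}
on some interval $I=(L_0-\varepsilon,L_0)$. Then there is $T_0>0$ such that, for every $T\in(0,T_0]$, there exist $v\in L^2(\omega\times(0,T))$ and a continuous $L:[0,T]\to(b,\infty)$ for which the solution of \eqref{deg} satisfies \eqref{stefan} and $y(\cdot,T)=0$. If $y_0\ge0$, one can arrange that $L-W$ is nondecreasing.
\end{theorem}

\begin{remark}
In Theorems \ref{t1} and \ref{t2} the boundary may be nowhere differentiable, may have any modulus of continuity, and may jump. The inequality $|f|\le|F|$ also carries constraints from the larger domain to the smaller one. If $F$ is bounded, or vanishes outside a measurable set of times, so does $f$. For the same reason the cost is monotone for any pair of weighted Lebesgue norms.
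\end{remark}

\begin{remark}
The estimate in \cite[Corollary 2.1]{Liu} requires $L\in C^1$, and its constant depends on $\|L'\|_\infty$ and on a lower bound for $L$. Both dependences are absent from \eqref{cost}. The spectral inequality of \cite{BPS}, combined with \cite{Mil}, gives $\mathcal K(T)\le Ce^{C/T}$. The condition $\alpha<2$ is already needed for constant $L$.
\end{remark}

\begin{remark}
Theorem \ref{t3} requires no smallness of the norm of $y_0$. The number $1$ in \eqref{hyp} is the latent heat. Every function in the space $H^1_\alpha(0,L_0)$ of \cite{Liu} tends to $0$ at $L_0$, and so satisfies \eqref{hyp}. When $W=0$, the state remains at rest once the control is switched off. The problem of \cite{Liu}, with the Stefan condition in the form \eqref{stefan}, is thus null controllable for all such data and all $T>0$.
\end{remark}

\begin{remark}
The controls depend on the whole path $L$ or $W$. For Brownian $W$, Theorem \ref{t3} is therefore a pathwise statement and does not provide adapted controls. As in \cite{Liu}, the final position of the front is not prescribed, and we do not discuss uniqueness for the free-boundary problem with a given control. In higher dimensions we claim nothing beyond Corollary \ref{c2}.
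\end{remark}

The proof of Theorem \ref{t1} has three stages.

1. We ask only that $y(\cdot,T)$ vanish at $n$ given points, and we use $n$ successive control pulses. The amplitudes are ratios of determinants of solutions. The maximum principle in $n$ space variables shows that they alternate in sign and that \eqref{flux} holds.

2. Since the flux is nonnegative, moving the boundary outwards amounts, to first order, to imposing nonnegative values on the old boundary. Cancelling these values requires pulses with the same alternating signs. Hence every amplitude grows in modulus with the domain.

3. After approximation, any null control dominates a convex combination of such $n$-pulse controls. We shrink each of them and let $n\to\infty$. The only bound needed in the limit is $0\le\theta\le1$.

The positivity of determinants of one-dimensional diffusion kernels goes back to Karlin and McGregor \cite{KM}, and our upper bounds for them are analogues of Fischer's inequality for totally positive matrices. Comparison theorems for Descartes systems are a classical tool for M\"untz polynomials \cite{BE}. In control theory, L\"u and Wang \cite{LW} recently used the maximum principle for determinants, together with prescribed zeros at a given time, to treat the cubic heat equation on a fixed interval. The closest comparison of control costs that we know is the reflection principle of Egidi and Seelmann \cite{ES}, which relates a symmetric fixed domain to one of its halves. For the heat equation on a fixed interval, a property like \eqref{flux} is visible in the flatness construction of Martin, Rosier and Rouchon \cite{MRR}, where a trace of the free solution is multiplied by a Gevrey cut-off.

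Section 2 defines the solutions and studies the $n$-pulse controls. Section 3 proves Theorem \ref{t1} and its corollaries, and Section 4 proves Theorems \ref{t2} and \ref{t3}. The determinant inequalities are established in Section 5. An appendix proves that solutions depend continuously on the boundary.

\section{Some results for parabolic equations in non-cylindrical domains}

Throughout, solutions and initial states are extended by zero to the right of their domains. An initial state given on a longer interval is restricted to $x<L(0)$. For smooth boundaries we use the classical existence theory, maximum principles and local estimates \cite{Fri,LSU}.

\subsection{Well-posedness and dependence on the boundary}\label{s21}

An \emph{exhaustion} of an admissible boundary $L$ is a sequence of smooth admissible boundaries $L_1<L_2<\cdots$ converging pointwise to $L$. Exhaustions exist because $L$ is an increasing limit of continuous functions and $\min L>x_0$. By compactness of $[0,T]$,
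\begin{equation}\label{dini}
\text{if $\ell$ is continuous and $\ell<L$, then $\ell<L_k$ for all large $k$.}
\end{equation}
In particular, $L_k\to L$ uniformly when $L$ is continuous.

For smooth $L$, the solution of \eqref{bc} is
\begin{equation}\label{rep}
y(x,t)=\int_{x_0}^\infty G_L(x,t;\xi)\,y_0(\xi)\,d\xi+\int_0^TP_L(x,t;s)\,f(s)\,ds,
\end{equation}
where the Green and Poisson kernels are extended by zero. By the maximum principle they are nonnegative and nondecreasing in $L$. They are therefore dominated by the kernels of an enclosing cylinder, which are bounded, uniformly in $\xi$ and $s$, when $(x,t)$ stays in a compact subset of $(x_0,\infty)\times(0,T]$.

For any admissible $L$, we set $G_L=\lim G_{L_k}$ and $P_L=\lim P_{L_k}$, and define the solution by \eqref{rep}. By \eqref{dini}, the choice of exhaustion is irrelevant. Interior estimates show that $y$ is smooth and solves $\mathcal Py=0$ in $S_L$, up to $t=T$. For smooth $L$ we recover the usual solution $y$. Indeed, for smooth compactly supported data, the solution in $S_{L_k}$ differs from $y$ there by at most $C\sup_t|y(L_k(t),t)|$, which tends to $0$.

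\begin{lemma}\label{lconv}
Let $(L_k)$ be an exhaustion of $L$, or the constant sequence $L$. Suppose that $y_0^k\to y_0$ and $F_k\to F$ in $L^1$, and that $\theta_k\to\theta$ weakly-$*$ in $L^\infty(0,T)$. Then the solutions in $S_{L_k}$ with data $(y_0^k,\theta_kF_k)$ converge to the solution in $S_L$ with data $(y_0,\theta F)$, pointwise on $(x_0,\infty)\times(0,T]$ and in $\mathcal D'((x_0,\infty)\times(0,T))$.
\end{lemma}

\begin{proof}
By dominated convergence, $P_{L_k}(x,t;\cdot)F_k\to P_L(x,t;\cdot)F$ and $G_{L_k}(x,t;\cdot)y_0^k\to G_L(x,t;\cdot)y_0$ in $L^1$. This gives pointwise convergence. The solutions are also locally bounded, uniformly in $k$.
\end{proof}

Consider now \eqref{deg}, with $b<L\le B$ and data in $L^2$. If $L\in C^1$, there is a unique weak solution which is continuous in time with values in $L^2$ and has $x^{\alpha/2}y_x\in L^2(Q_L)$ \cite[Theorem 2.1]{Liu}. Since $y$ vanishes on the moving boundary, the energy identity does not contain $L'$:
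$$
\frac12\frac d{dt}\int y^2\,dx+\int x^\alpha y_x^2\,dx=\int_\omega vy\,dx .
$$
Hardy's inequality gives $\|y\|_{L^2}\le2\|xy_x\|_{L^2}\le2B^{1-\alpha/2}\|x^{\alpha/2}y_x\|_{L^2}$. Hence
\begin{equation}\label{energy}
\sup_t\|y(t)\|_{L^2}+\|y\|_{L^2(Q_L)}+\|x^{\alpha/2}y_x\|_{L^2(Q_L)}\le C(\alpha,B)\big(\|y_0\|_{L^2}+\|v\|_{L^2}\big).
\end{equation}
By the weak maximum principle, nonnegative data give nonnegative solutions, which increase with $L$.

For lower semicontinuous $L$, take an exhaustion with $L_k>b$ and split the data into positive and negative parts. The solutions in $Q_{L_k}$ then converge in $L^2(0,B)$ for every $t$. The limit does not depend on the exhaustion, and we call it the solution of \eqref{deg}. It is linear in the data, solves the equation in $Q_L$, vanishes for $x\ge L(t)$, and satisfies \eqref{energy}. For continuous $L$, any other uniform approximation of the boundary leads to the same solution:

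\begin{lemma}\label{lstab}
Fix $b<b_1<B$, $y_0\in L^2(0,B)$ and $R>0$. There is a function $\beta$ with $\beta(\varepsilon)\to0$ as $\varepsilon\to0$ such that the following holds. If $L,\tilde L:[0,T]\to(b_1,B]$ are continuous and $\|v\|_{L^2}\le R$, then the corresponding solutions of \eqref{deg} satisfy
$$
\sup_{0\le t\le T}\|y(t)-\tilde y(t)\|_{L^1(0,B)}\le\beta\big(\|L-\tilde L\|_\infty\big).
$$
For $L\in C^1$, the solution defined by exhaustion is the weak solution.
\end{lemma}

The proof is given in Section \ref{app}.

\subsection{Determinant inequalities}

In the rest of this section $L$ is smooth. A \emph{regular solution} is a function in $C(\overline{S_L})\cap C^\infty(S_L)$ annihilated by $\mathcal P$.

An \emph{ordered family of pulses} consists of functions $\chi_1,\dots,\chi_n\in C([0,T])$ such that $\chi_j(0)=0$, $\chi_j>0$ on $(s_j,t_j)$, and $\chi_j=0$ outside $[s_j,t_j]$, where
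$$
0\le s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n\le T .
$$
Any subfamily is again an ordered family. Let $\varphi_j$ be the regular solution of \eqref{bc} with $y_0=0$ and $f=\chi_j$. It vanishes for $t\le s_j$. For regular solutions $u_1,\dots,u_m$ and points $x_0<x_1<\dots<x_m<L(t)$, write
$$
[u_1,\dots,u_m](x_1,\dots,x_m,t)=\det\big(u_j(x_i,t)\big)_{1\le i,j\le m},
$$
and set $D_n=[\varphi_n,\dots,\varphi_1]$ and $D_0=1$. The latest pulse comes first, because its heat lies closest to $x_0$.

\begin{proposition}\label{pdet}
Let $w\ge0$ be a regular solution with $w(x_0,\cdot)=0$.

$(i)$ $D_n\ge0$, and $D_n>0$ for $t>s_n$. At a given point, $D_n$ does not decrease when $L$ is replaced by a larger smooth boundary.

$(ii)$ $0\le[\varphi_n,\dots,\varphi_1,w](x_1,\dots,x_{n+1},t)\le D_n(x_1,\dots,x_n,t)\,w(x_{n+1},t)$.

$(iii)$ Suppose also that $w=0$ on $x=L(t)$, and fix $s\in(0,T)$. For $t\ge s$, let $E_n(x_1,\dots,x_n,t)$ be the determinant of order $n+1$ whose $i$-th row is $(\varphi_n,\dots,\varphi_1,w)(x_i,t)$ for $i\le n$, and whose last row is $(\Phi[\varphi_n],\dots,\Phi[\varphi_1],\Phi[w])(s)$. Then
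$$
0\le E_n\le\Phi[w](s)\,D_n .
$$
\end{proposition}

We prove this in Section \ref{sdet}.

\subsection{Interpolating controls}

Fix an ordered family of $n$ pulses and points $x_0<z_1<\dots<z_n<L(T)$, and write $\mathbf z=(z_1,\dots,z_n)$. Since $D_n(\mathbf z,T)>0$, each regular solution $w$ determines unique numbers $c_j[w]$ such that
\begin{equation}\label{interp}
u=w+\sum_{j=1}^n(-1)^jc_j[w]\,\varphi_j\qquad\text{satisfies}\qquad u(z_i,T)=0,\quad 1\le i\le n .
\end{equation}
They depend linearly on $w$.

\begin{lemma}\label{lsign}
If $w\ge0$ and $w(x_0,\cdot)=0$, then $c_j[w]\ge0$ for all $j$. If moreover $w=0$ on $x=L(t)$, then $0\le\Phi[u]\le\Phi[w]$ on $(0,T)$.
\end{lemma}

\begin{proof}
A hat denotes an omitted column. The determinant $[\varphi_n,\dots,\widehat{\varphi_j},\dots,\varphi_1,u]$ vanishes at $(\mathbf z,T)$, and $[\varphi_n,\dots,\widehat{\varphi_j},\dots,\varphi_1,\varphi_j]=(-1)^{j-1}D_n$. Therefore
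\begin{equation}\label{cramer}
c_j[w]=\frac{[\varphi_n,\dots,\widehat{\varphi_j},\dots,\varphi_1,w](\mathbf z,T)}{D_n(\mathbf z,T)} .
\end{equation}
This is nonnegative by Proposition \ref{pdet}$(ii)$, applied to the family without $\chi_j$.

In $E_n(\mathbf z,T)$ we may replace the column of $w$ by that of $u$, which is $(0,\dots,0,\Phi[u](s))$. Thus $E_n(\mathbf z,T)=\Phi[u](s)D_n(\mathbf z,T)$, and Proposition \ref{pdet}$(iii)$ gives the second assertion.
\end{proof}

Let $y_0\in C_c^\infty(x_0,L(0))$, and let $w$ solve \eqref{bc} with $f=0$. We then write $c_j(L,y_0)=c_j[w]$, and call $\sum_j(-1)^jc_j(L,y_0)\chi_j$ the \emph{interpolating control} of $y_0$ in $S_L$. It is the only linear combination of the pulses for which the solution of \eqref{bc} vanishes at all the points $(z_i,T)$.

\subsection{Monotonicity of the amplitudes}

\begin{proposition}\label{pmon}
Let $L\le M$ be smooth. Let $y_0\in C_c^\infty(x_0,L(0))$ and $Y_0\in C_c^\infty(x_0,M(0))$ satisfy $0\le y_0\le Y_0$ on $(x_0,M(0))$. Then, for the same pulses and points,
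$$
0\le c_j(L,y_0)\le c_j(M,y_0)\le c_j(M,Y_0),\qquad 1\le j\le n .
$$
\end{proposition}

\begin{proof}
The first and last inequalities follow from Lemma \ref{lsign} and linearity. For the middle one, put $L_\sigma=L+\sigma(M-L)$ for $0\le\sigma\le1$. Let $u^\sigma$ be the solution in $S_{L_\sigma}$ with initial state $y_0$ and its interpolating control, and write $c_j(\sigma)=c_j(L_\sigma,y_0)$. The constants $C$ below may depend on $L$, $M$, $y_0$, $\mathbf z$ and the pulses, but not on $\sigma$ or $h$.

{\bf Step 1. Uniform bounds.} By Proposition \ref{pdet}$(i)$, the denominator in \eqref{cramer} for $L_\sigma$ is at least its positive value for $L$. The $\varphi_j$ are uniformly bounded, by the maximum principle. Hence
\begin{equation}\label{cb}
|c_j[w]|\le C\|w\|_\infty\quad\text{for every regular solution $w$ in }S_{L_\sigma}.
\end{equation}
In particular the $u^\sigma$ are uniformly bounded. The boundaries $L_\sigma$ are uniformly smooth, and $y_0$ vanishes near $L_\sigma(0)$. Local Schauder estimates away from $x=x_0$ therefore give
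\begin{equation}\label{sch}
|u^\sigma_{xx}(x,t)|\le C\quad\text{for }\min L\le x\le L_\sigma(t),\ 0\le t\le T .
\end{equation}

{\bf Step 2. A small displacement.} Let $0\le\sigma<\sigma+h\le1$ and $g(t)=u^{\sigma+h}(L_\sigma(t),t)$. This function is continuous, and $g(0)=0$. On $x=L_{\sigma+h}(t)$ we have $u^{\sigma+h}=0$ and, by Lemma \ref{lsign}, $u_x^{\sigma+h}\le0$. Taylor's formula and \eqref{sch} yield
$$
g(t)\ge-h\,\big(M(t)-L(t)\big)\,u_x^{\sigma+h}(L_{\sigma+h}(t),t)-Ch^2\ge-Ch^2 .
$$
Let $w_1$ and $w_2$ be the regular solutions in $S_{L_\sigma}$ that vanish at $t=0$ and at $x=x_0$, and equal $g^+$ and $g^-$, respectively, on $x=L_\sigma(t)$. Then $w_1\ge0$ and $\|w_2\|_\infty\le Ch^2$. Comparing values on the parabolic boundary, we find
$$
u^{\sigma+h}-u^\sigma=w_1-w_2+\sum_j(-1)^j\big(c_j(\sigma+h)-c_j(\sigma)\big)\varphi_j\quad\text{in }S_{L_\sigma},
$$
where the $\varphi_j$ are those of $L_\sigma$. The left-hand side vanishes at every $(z_i,T)$. By uniqueness in \eqref{interp}, Lemma \ref{lsign} and \eqref{cb},
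$$
c_j(\sigma+h)-c_j(\sigma)=c_j[w_1]-c_j[w_2]\ge-Ch^2 .
$$
Take $h=1/N$ and sum over $\sigma=0,h,\dots,1-h$. This gives $c_j(1)-c_j(0)\ge-C/N$, and we let $N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{t1} (comparison principle)}

Part $(ii)$ follows from $(i)$. Indeed, if $\theta_\pm F$ are null controls of $y_0^\pm$, then $f=(\theta_+-\theta_-)F$ is a null control of $y_0$, and $|\theta_+-\theta_-|\le1$. We prove $(i)$.

If $L$ is smooth, the extension by zero of a solution of \eqref{bc} satisfies $\mathcal Py=-\Phi[y](t)\,\delta_{x=L(t)}$ in the sense of distributions. Thus \eqref{flux} is equivalent to
\begin{equation}\label{dflux}
\mathcal Pw\le\mathcal Py\le0\quad\text{in }\mathcal D'\big((x_0,\infty)\times(0,T)\big).
\end{equation}
This makes sense for every admissible $L$, and we prove it in that generality.

Fix $x_0<z_1<\dots<z_n<L(T)$. Let $\Gamma_L(y_0,f)\in\mathbb R^n$ be the vector of the values $y(z_i,T)$ of the solution of \eqref{bc}, and define $\Gamma_M$ in the same way. Let $\Theta(\mathbf z)$ be the set of measurable $\theta:(0,T)\to[0,1]$ such that $\Gamma_L(y_0,\theta F)=0$ and the corresponding solution satisfies \eqref{dflux}. In Steps 1 and 2 we show that
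\begin{equation}\label{claim}
\Gamma_M(Y_0,F)=0\quad\Longrightarrow\quad\Theta(\mathbf z)\ne\emptyset .
\end{equation}
Let $\mathcal V$ be the space of polynomials vanishing at $0,T/n,\dots,(n-1)T/n$. It is dense in $L^1(0,T)$.

\medskip
{\bf Step 1. Regular data.} Assume that $L,M,y_0,Y_0$ are as in Proposition \ref{pmon} and that $F\in\mathcal V$. If $F=0$, then $y=w$ lies between $0$ and the solution in $S_M$, and \eqref{claim} is clear.

Otherwise the zeros of $F$ divide $[0,T]$ into $N\ge n$ intervals. Thus $F=\sum_{j=1}^N\epsilon_j\chi_j$, where $\epsilon_j=\pm1$ and $\chi_1,\dots,\chi_N$ is an ordered family of pulses. For $\lambda\in\mathbb R^N$, put $F_\lambda=\sum_j\lambda_j\epsilon_j\chi_j$. The polyhedron
$$
\Pi=\big\{\lambda\in[0,\infty)^N:\ \Gamma_M(Y_0,F_\lambda)=0\big\}
$$
contains $\mathbf 1=(1,\dots,1)$. It is cut out of the nonnegative orthant by $n$ affine equations, so each vertex has at most $n$ nonzero coordinates. Moreover, each point of $\Pi$ is a convex combination of vertices plus a vector of the recession cone \cite[Chapter 8]{Sch}, and such a vector has nonnegative coordinates. Hence there are vertices $\lambda^l$ and weights $\nu_l\ge0$ with
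\begin{equation}\label{lp}
\sum_l\nu_l=1,\qquad\sum_l\nu_l\lambda^l\le\mathbf 1\quad\text{coordinatewise}.
\end{equation}

For each $l$, choose a set $J_l$ of exactly $n$ indices containing the support of $\lambda^l$. By uniqueness, $F_{\lambda^l}$ is the interpolating control of $Y_0$ in $S_M$ for the pulses $(\chi_j)_{j\in J_l}$. By Proposition \ref{pmon}, the interpolating control of $y_0$ in $S_L$ for the same pulses is $F_{\tilde\lambda^l}$, with $0\le\tilde\lambda^l\le\lambda^l$. Its state satisfies \eqref{flux}, by Lemma \ref{lsign}.

The conditions $\Gamma_L(y_0,f)=0$ and \eqref{flux} are preserved by convex combinations of controls. So they hold for $f=F_{\tilde\lambda}$, where $\tilde\lambda=\sum_l\nu_l\tilde\lambda^l$. By \eqref{lp}, $0\le\tilde\lambda\le\mathbf 1$. The step function equal to $\tilde\lambda_j$ on the $j$-th interval therefore belongs to $\Theta(\mathbf z)$.

\medskip
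{\bf Step 2. General data.} Take exhaustions $(L_k)$ and $(M_k)$ of $L$ and $M$. By \eqref{dini}, after passing to subsequences we have $L_k\le M_k$ and $L_k(T)>z_n$. Approximating the nonnegative functions $y_0$ and $Y_0-y_0$ separately, we find
$$
y_0^k\in C_c^\infty(x_0,L_k(0)),\qquad Y_0^k\in C_c^\infty(x_0,M_k(0)),\qquad0\le y_0^k\le Y_0^k,
$$
which converge in $L^1$ to $y_0$ and $Y_0$.

The continuous linear map $\Gamma_M(0,\cdot):L^1(0,T)\to\mathbb R^n$ is onto. To see this, fix any ordered family of $n$ pulses. By Proposition \ref{pdet}$(i)$, the determinants $D_n(\mathbf z,T)$ for $M_k$ are positive and nondecreasing in $k$. Their limit is positive, so the images of the pulses under $\Gamma_M(0,\cdot)$ are linearly independent.

Since $\mathcal V$ is dense, it contains an $n$-dimensional subspace $\mathcal V_0$ on which $\Gamma_M(0,\cdot)$ is invertible. For large $k$ the maps $\Gamma_{M_k}(0,\cdot)$ are invertible on $\mathcal V_0$ as well, with uniformly bounded inverses. Choose $\tilde F_k\in\mathcal V$ with $\tilde F_k\to F$ in $L^1$. By Lemma \ref{lconv}, $\Gamma_{M_k}(Y_0^k,\tilde F_k)\to0$. Adding to $\tilde F_k$ a correction from $\mathcal V_0$, we obtain
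$$
F_k\in\mathcal V,\qquad F_k\to F\ \text{ in }L^1(0,T),\qquad\Gamma_{M_k}(Y_0^k,F_k)=0 .
$$
Step 1 gives $\theta_k:(0,T)\to[0,1]$ such that $\Gamma_{L_k}(y_0^k,\theta_kF_k)=0$ and \eqref{dflux} holds for the $k$-th problem. A subsequence of $(\theta_k)$ converges weakly-$*$, and by Lemma \ref{lconv} its limit belongs to $\Theta(\mathbf z)$. This proves \eqref{claim}.

\medskip
{\bf Step 3. Infinitely many points.} Take increasing finite sets $\mathbf z^n$ whose union is dense in $(x_0,L(T))$. Since $F$ is a null control, \eqref{claim} provides $\theta^n\in\Theta(\mathbf z^n)$ for every $n$. Let $\theta$ be the weak-$*$ limit of a subsequence. By Lemma \ref{lconv}, the solution with data $(y_0,\theta F)$ satisfies \eqref{dflux} and vanishes at time $T$ on a dense set. As $y(\cdot,T)$ is continuous on $(x_0,L(T))$, it vanishes identically. Theorem \ref{t1} is proved. \qed

\begin{proof}[Proof of Corollary \ref{c1}]
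Apply Theorem \ref{t1}$(ii)$ with $Y_0=|y_0|$, which has the same norm as $y_0$. The finiteness of the cost for a constant boundary is the classical boundary null controllability of uniformly parabolic equations with smooth coefficients \cite{FI}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Solutions are again defined by exhaustion. Let $(H_j)$ be a real orthonormal basis of spherical harmonics, with $H_j$ of degree $k_j$. For smooth $L$, and hence in the limit for any $L$, the coefficient of the solution along $H_j$ solves \eqref{bc} with
$$
\mathcal Ay=y_{xx}+\frac{d-1}x\,y_x-\frac{k_j(k_j+d-2)}{x^2}\,y .
$$
Given $y_0=\sum y_0^jH_j$, put $Y_0=\sum|y_0^j|H_j$, which has the same $L^2$ norm. Let $F=\sum F^jH_j$ be an $L^2$ null control of $Y_0$ in the fixed shell; one exists by \cite{FI}. Then $F^j$ is a null control of $|y_0^j|$. Theorem \ref{t1}$(ii)$ gives null controls $f^j$ of $y_0^j$ in $S_L$ with $|f^j|\le|F^j|$. Hence $f=\sum f^jH_j$ is a null control of $y_0$, and $\|f\|_{L^2}\le\|F\|_{L^2}$.
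\end{proof}

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

\subsection{Proof of Theorem \ref{t2}}

Here $C$ depends only on $\alpha,a,b,B$. We apply Theorem \ref{t1} with $x_0=(a+b)/2$, $\mathcal Ay=(x^\alpha y_x)_x$ and $M\equiv B$.

{\bf Step 1. A boundary control at $x_0$.} Let $U$ and $Y$ be solutions of \eqref{deg} in the cylinder $(0,B)\times(0,T)$ which start from $y_0$ and $|y_0|$, respectively, and vanish at time $T$. We take their controls supported in $(a,x_0)$ and of norm at most $\mathcal K(T)\|y_0\|_{L^2}$, and denote the control of $U$ by $V$. Put $N_0=(1+\mathcal K(T))\|y_0\|_{L^2}$. By \eqref{energy}, the trace $F=Y(x_0,\cdot)$ satisfies $\|F\|_{L^2(0,T)}\le CN_0$.

The restriction of $Y$ to $x>x_0$ shows that $F$ is a null control of $|y_0|$ in $S_B$. By Theorem \ref{t1}$(i)$, the restrictions of $y_0^\pm$ have null controls $\theta_\pm F$ in $S_L$. Let $u$ solve \eqref{bc} with initial state $y_0$ and $f=(\theta_+-\theta_-)F$. Then $u(\cdot,T)=0$.

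Let $u_k$ be the solutions with the same data for an exhaustion $L_k>b$. They satisfy $|u_k|\le Z$, where $Z$ is the solution in $S_B$ with data $(|y_0|,|F|)$. Moreover,
$$
\|Z\|_{L^2(S_B)}\le C\big(\|y_0\|_{L^2}+\|F\|_{L^2}\big)\le CN_0 .
$$
This follows by transposition from the $L^2(0,T;H^2)$ estimate for the adjoint Dirichlet problem on $(x_0,B)$, whose constant does not depend on $T$. In particular, $u_k\to u$ in $L^2(S_B)$.

{\bf Step 2. Gluing.} Choose a smooth $\eta$ with $\eta=1$ near $[0,x_0]$ and $\eta=0$ near $[b,\infty)$. The function $y_k=\eta U+(1-\eta)u_k$ is the weak solution of \eqref{deg} in $Q_{L_k}$ with initial state $y_0$ and control
$$
v_k=V-2x^\alpha\eta'\,(U-u_k)_x-(x^\alpha\eta')'\,(U-u_k),
$$
which is supported in $\omega$. The differences $U-u_k$ and $u_k-u_j$ solve the homogeneous equation in $(x_0,b)\times(0,T)$ with zero initial values. For any such solution $e$, Caccioppoli's inequality gives
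$$
\|e_x\|_{L^2(\operatorname{supp}\eta'\times(0,T))}\le C\|e\|_{L^2((x_0,b)\times(0,T))}.
$$
Thus $v_k$ converges in $L^2$ to some $v$ with $\|v\|_{L^2}\le CN_0$. By \eqref{energy}, replacing $v_k$ by $v$ changes $y_k$ by a quantity that tends to $0$ in $C([0,T];L^2)$. The solution of \eqref{deg} in $Q_L$ with control $v$ is therefore $y=\eta U+(1-\eta)u$. It vanishes at time $T$, and \eqref{cost} holds.

Finally, let $L$ be smooth. Then $\Phi[y]=\Phi[u]$. The uncontrolled solutions of \eqref{bc} starting from $y_0^\pm$ lie between $0$ and $w_\pm$, so their fluxes are at most $\Phi[w_\pm]$. Hence \eqref{flux} implies \eqref{flux2}. \qed

\subsection{Proof of Theorem \ref{t3}}

We use the following form of Kakutani's theorem \cite{Gli}: a set-valued map from a nonempty compact convex subset of a Banach space into itself, with nonempty convex values and closed graph, has a fixed point.

By \eqref{hyp}, there are $\delta\in(0,1)$, $\kappa\in(0,1)$ and $K\ge1$ such that $L_0-3\delta>b$ and
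$$
\operatorname*{ess\,sup}_{(L_0-3\delta,L_0)}y_0^-<\kappa,\qquad\operatorname*{ess\,sup}_{(L_0-3\delta,L_0)}y_0^+<K .
$$
Set $B=L_0+\delta$, and let $\bar w_\pm$ be the uncontrolled solutions on the fixed interval $(0,B)$ starting from $y_0^\pm$. Split these data at $L_0-3\delta$. The right-hand parts give solutions bounded by the two essential suprema above. The left-hand parts give solutions that tend to $0$ uniformly on $[L_0-2\delta,B]$ as $t\to0$, by local regularity. So there is $T_0\in(0,\delta^2]$ with
\begin{equation}\label{near}
\bar w_-\le\kappa,\qquad\bar w_+\le K\qquad\text{on }[L_0-2\delta,B]\times(0,T_0].
\end{equation}
If $y_0\ge0$, then $\bar w_-=0$, and from now on we take $\kappa=0$.

{\bf Step 1. The uncontrolled flux.} Let $T\le T_0$, and let $L$ be smooth with $|L-L_0|\le\delta$. Then $0\le w_\pm\le\bar w_\pm$. For $0\le s<t\le T$, put $\ell=\min_{[s,t]}L$ and $h=\sqrt{t-s}\le\delta$. Choose a smooth $\zeta_h$ with values in $[0,1]$, equal to $0$ for $x\le\ell-h$ and to $1$ for $x\ge\ell$, such that $\int|(x^\alpha\zeta_h')'|\,dx\le C/h$. Then
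$$
\int_s^t\Phi[w_\pm]\,d\tau=\int\zeta_h\big(w_\pm(s)-w_\pm(t)\big)\,dx+\int_s^t\!\!\int(x^\alpha\zeta_h')'\,w_\pm\,dx\,d\tau .
$$
Since $\ell-h\ge L_0-2\delta$, \eqref{near} gives, with $C_1=C_1(\alpha,b,B)$,
\begin{equation}\label{fest}
\int_s^t\Phi[w_-]\,d\tau\le\kappa\big(L(s)-\ell+C_1h\big),\qquad\int_s^t\Phi[w_+]\,d\tau\le K\big(L(s)-\ell+C_1h\big).
\end{equation}

{\bf Step 2. The fixed point map.} Let $\mu$ be the modulus of continuity of $W$ on $[0,1]$, and let $\rho(\tau)=\mu(\tau)+C_1\sqrt\tau$. Decrease $T_0$ so that $\big(1+\frac K{1-\kappa}\big)\rho(T_0)\le\delta$, and fix $T\le T_0$. Let $\mathscr M$ be the set of $m\in C([0,T])$ such that $m(0)=0$ and
$$
-\frac\kappa{1-\kappa}\,\rho(t-s)\le m(t)-m(s)\le\frac K{1-\kappa}\,\rho(t-s),\qquad0\le s\le t\le T .
$$
It is nonempty, convex and compact. For $m\in\mathscr M$, the boundary $L=L_0+W+m$ satisfies
\begin{equation}\label{wall}
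|L-L_0|\le\delta,\qquad L(s)-L(t)\le\mu(t-s)+\frac\kappa{1-\kappa}\,\rho(t-s)\quad\text{for }s\le t .
\end{equation}
Let $R=C(1+\mathcal K(T))\|y_0\|_{L^2(0,L_0)}$, with $C$ as in \eqref{cost}. Define $\Lambda(m)$ as the set of $\tilde m\in\mathscr M$ for which there is a control $v$ with $\|v\|_{L^2}\le R$ whose state $y$ in $Q_L$ satisfies $y(\cdot,T)=0$ and $m_y=\tilde m$. In \eqref{mass} we use a single $\zeta$, equal to $1$ on $[L_0-2\delta,\infty)$. The set $\Lambda(m)$ is convex, because $y$ is affine in $v$.

{\bf Step 3. The graph is closed.} Suppose that continuous boundaries $L^k$ with values in $[L_0-\delta,B]$ converge uniformly to $L$, and that $v_k\rightharpoonup v$ in $L^2$ with $\|v_k\|_{L^2}\le R$. Let $y^k$ and $y$ be the states for $(L^k,v_k)$ and $(L,v)$. By Lemma \ref{lstab}, the difference between $y^k$ and the state for $(L,v_k)$ tends to $0$ in $L^1$, uniformly in $t$. By \eqref{energy}, the latter state converges to $y$ weakly in $L^2$ at each time, and is bounded. Consequently
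\begin{equation}\label{lim}
y^k(T)\rightharpoonup y(T)\ \text{ in }L^1,\qquad m_{y^k}(t)\to m_y(t)\ \text{ for every }t .
\end{equation}
Since the ball of radius $R$ is weakly compact, $\Lambda$ has a closed graph.

{\bf Step 4. The values are nonempty.} Let $m\in\mathscr M$. Extend $L=L_0+W+m$ by constants outside $[0,T]$ and mollify it. This gives smooth boundaries $L^k\to L$ which still satisfy \eqref{wall}. By Theorem \ref{t2}, there are controls $v_k$ with $\|v_k\|_{L^2}\le R$ whose states $y^k$ vanish at time $T$ and satisfy \eqref{flux2}. By \eqref{wall},
$$
L^k(s)-\min_{[s,t]}L^k+C_1\sqrt{t-s}\le\Big(1+\frac\kappa{1-\kappa}\Big)\rho(t-s)=\frac{\rho(t-s)}{1-\kappa}.
$$
Together with \eqref{flux2} and \eqref{fest}, this says that $m_{y^k}\in\mathscr M$. A subsequence of $(v_k)$ converges weakly, and \eqref{lim} shows that the limiting state satisfies $m_y\in\Lambda(m)$.

Hence $\Lambda$ has a fixed point $m$. The boundary $L=L_0+W+m$ and the associated control satisfy \eqref{stefan} and $y(\cdot,T)=0$. If $\kappa=0$, every element of $\mathscr M$ is nondecreasing, and so is $L-W$. \qed

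\section{Proof of Proposition \ref{pdet} (determinant inequalities)}\label{sdet}

For $m\ge1$ and $\tau\in[0,T)$, let
$$
\Sigma_m(\tau)=\big\{(x_1,\dots,x_m,t):\ x_0<x_1<\dots<x_m<L(t),\ \tau<t\le T\big\}.
$$
Any linear combination $H$ of products $u_1(x_1,t)\cdots u_m(x_m,t)$ of regular solutions is continuous on $\overline{\Sigma_m(\tau)}$ and satisfies
\begin{equation}\label{multi}
H_t=\sum_{i=1}^m\mathcal A_{x_i}H\quad\text{in }\Sigma_m(\tau),
\end{equation}
where $\mathcal A_{x_i}$ acts in the variable $x_i$. This equation is uniformly parabolic with bounded coefficients, and every expression in Proposition \ref{pdet} is of this form. By the maximum principle, it suffices to check each inequality at $t=\tau$ and on three kinds of faces: the left face $x_1=x_0$, the diagonal faces $x_i=x_{i+1}$ with $1\le i<m$, and the right face $x_m=L(t)$.

We argue by induction on $n$, and write $D_n^w=[\varphi_n,\dots,\varphi_1,w]$. For $n=0$ we have $D_0=1$, $D_0^w=w\ge0$ and, in case $(iii)$, $E_0=\Phi[w](s)\ge0$. So there is nothing to prove.

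Let $n\ge1$. For $t\le s_n$, the first column of each of $D_n$, $D_n^w$, $E_n$ is zero; for $E_n$, recall that $s\le t$. All the inequalities then hold trivially. For $t\ge s_n$, the pulses $\chi_1,\dots,\chi_{n-1}$ vanish. On the left face, the first row of each determinant is therefore $(\chi_n(t),0,\dots,0)$, and
\begin{equation}\label{face}
D_n=\chi_n(t)\,D_{n-1},\qquad D_n^w=\chi_n(t)\,D_{n-1}^w,\qquad E_n=\chi_n(t)\,E_{n-1},
\end{equation}
with the right-hand sides evaluated at $x_2,x_3,\dots$. By the induction hypothesis, all the weak inequalities of the proposition hold on the left face.

\medskip
\emph{Proof of $(i)$.} We work in $\Sigma_n(s_n)$. The function $D_n$ vanishes at $t=s_n$ and on the diagonal and right faces. Hence $D_n\ge0$.

Suppose that $D_n$ vanishes at a point of $\Sigma_n(s_n)$ with time $t^*$. The time sections are connected and vary continuously, so the strong maximum principle gives $D_n=0$ for all $s_n<t\le t^*$. By continuity, $D_n=0$ on the left face at these times. This contradicts \eqref{face}, since $\chi_n>0$ just after $s_n$ and $D_{n-1}>0$ there.

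Let $\tilde D_n$ be the determinant for a larger smooth boundary. On the right face for $L$ we have $\tilde D_n\ge0=D_n$. On the left face, $\tilde D_n\ge D_n$ by \eqref{face} and induction. Both functions vanish on the rest of the parabolic boundary. Hence $\tilde D_n\ge D_n$.

\medskip
\emph{Proof of $(ii)$.} We work in $\Sigma_{n+1}(s_n)$. At $t=s_n$ and on the diagonal faces, $D_n^w=0$, while $D_n\,w(x_{n+1},t)\ge0$ by $(i)$. On the right face, the last row of $D_n^w$ is $(0,\dots,0,w(L(t),t))$, so $D_n^w=D_n\,w(L(t),t)\ge0$. Both inequalities thus hold on the whole parabolic boundary, and hence inside.

\medskip
\emph{Proof of $(iii)$.} Multiply $(ii)$ at time $s$ by $p(L(s),s)/(L(s)-x_{n+1})$, and let $x_{n+1}\to L(s)$. The functions $\varphi_j$ and $w$ vanish on the moving boundary and are smooth up to it for positive times. We obtain $0\le E_n\le\Phi[w](s)D_n$ at $t=s$.

These inequalities therefore hold at $t=\tau:=\max\{s,s_n\}$. They hold on the left face of $\Sigma_n(\tau)$ by \eqref{face}. On the diagonal and right faces, $E_n=D_n=0$. The maximum principle completes the proof. \qed

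\section{Appendix: proof of Lemma \ref{lstab}}\label{app}

We first consider weak solutions for $C^1$ boundaries. By linearity we may assume that $y_0\ge0$ and $v\ge0$. Put $\varepsilon=2\|L-\tilde L\|_\infty$. In view of \eqref{energy}, it suffices to treat $\varepsilon\le b_1-b$. Let $\underline y$ and $\overline y$ be the solutions for the boundaries $\underline L=L-\varepsilon/2$ and $\underline L+\varepsilon$. Both $y$ and $\tilde y$ lie between $\underline y$ and $\overline y$.

Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $[0,b]$ and $\zeta=1$ on $[(b+b_1)/2,\infty)$. Set $\psi(x)=x+\varepsilon\zeta(x)$ and $J=\psi'\ge1$. The map $\psi$ does not depend on time, and it sends $(0,\underline L(t))$ onto $(0,\underline L(t)+\varepsilon)$ for every $t$. The function $\hat y(x,t)=\overline y(\psi(x),t)$ solves
$$
J\hat y_t-\big(\psi^\alpha J^{-1}\hat y_x\big)_x=1_\omega v\quad\text{in }Q_{\underline L}.
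$$
Hence $e=\hat y-\underline y$ satisfies the homogeneous boundary conditions and
$$
Je_t-\big(\psi^\alpha J^{-1}e_x\big)_x=(1-J)\big(x^\alpha\underline y_x\big)_x+\big((\psi^\alpha J^{-1}-x^\alpha)\,\underline y_x\big)_x .
$$
The functions $1-J$, $J'$ and $\psi^\alpha J^{-1}-x^\alpha$ vanish on $[0,b]$ and are $O(\varepsilon)$ elsewhere. Test the equation with $e$. After an integration by parts and Hardy's inequality, the right-hand side is at most $C\varepsilon\|x^{\alpha/2}\underline y_x\|_{L^2}\|x^{\alpha/2}e_x\|_{L^2}$. Young's inequality and \eqref{energy} give
$$
\sup_t\|e(t)\|_{L^2}\le C\|y_0\circ\psi-y_0\|_{L^2}+C\varepsilon\big(\|y_0\|_{L^2}+R\big),
$$
where $C$ depends only on $\alpha,b,b_1,B$. Since $\overline y\ge\underline y$,
$$
\|y(t)-\tilde y(t)\|_{L^1}\le\int(\overline y-\underline y)\,dx=\int\big(Je+(J-1)\underline y\big)\,dx\le C\|e(t)\|_{L^2}+C\varepsilon\|\underline y(t)\|_{L^2}.
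$$
The right-hand side tends to $0$ with $\varepsilon$, uniformly in $t$, $v$ and the boundaries. This proves the estimate for $C^1$ boundaries, with a continuous function $\beta$.

Exhaustions of continuous boundaries converge uniformly, and their terms eventually exceed $b_1$. Applying the estimate to a $C^1$ boundary and its exhaustion shows that the two notions of solution agree. Applying it to exhaustions of $L$ and $\tilde L$ and passing to the limit proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{BFS} J. A. B\'arcena-Petisco, E. Fern\'andez-Cara and D. A. Souza, Exact controllability to the trajectories of the one-phase Stefan problem, J. Differential Equations 376 (2023); arXiv:2204.04750.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BPS} R. Buffe, K. D. Phung and A. Slimani, An optimal spectral inequality for degenerate operators, SIAM J. Control Optim. 62 (2024).

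\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, Carleman estimates for a class of degenerate parabolic operators, SIAM J. Control Optim. 47 (2008), 1--19.

\bibitem{CLT} B. Colle, J. Loh\'eac and T. Takahashi, Controllability of the Stefan problem by the flatness approach, Systems Control Lett. 174 (2023).

\bibitem{ES} M. Egidi and A. Seelmann, The reflection principle in the control problem of the heat equation, arXiv:1902.08141.

\bibitem{FLM} E. Fern\'andez-Cara, J. L\'imaco and S. B. de Menezes, On the controllability of a free-boundary problem for the 1D heat equation, Systems Control Lett. 87 (2016), 29--35.

\bibitem{Fri} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

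\bibitem{GLY} A. S. Gamboa, J. L\'imaco and L. P. Yapu, Nash--Stackelberg controllability for coupled systems of degenerate equations in non-cylindrical domains, arXiv:2602.07582.

\bibitem{GRY} A. S. Gamboa, A. da Rocha Lopes and L. P. Yapu, Bilinear control to trajectories of 1D degenerate parabolic equations in moving domains, arXiv:2605.15499.

\bibitem{Gli} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170--174.

\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959), 1141--1164.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{Liu} L. Liu, Local controllability of a free-boundary problem for a class of one-dimensional degenerate parabolic equations, arXiv:2503.11929.

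\bibitem{LW} Q. L\"u and Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness, Automatica 50 (2014), 3067--3076.

\bibitem{MLM} S. B. de Menezes, J. L\'imaco and L. A. Medeiros, Remarks on null controllability for semilinear heat equation in moving domains, Electron. J. Qual. Theory Differ. Equ. (2003), No.~16.

\bibitem{Mil} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\end{thebibliography}

\end{document}
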